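# Sharp Joint Continuity of Chen-Fliess Series up to the Radius of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification and learning algorithms perturb both the coefficients of a model and the signals that drive it. This paper measures the effect on Chen-Fliess series with $m\ge1$ inputs and coefficients bounded by a multiple of $M^{|\eta|}|\eta|!$. Inputs range over the $L_p$-ball of radius $R$ on $[0,T]$, and outputs are measured in $L_q$, where $1/p+1/q=1$. The joint map is defined on this whole class exactly when $\varepsilon=1-M(T+mRT^{1/q})$ is positive. It is then Lipschitz on bounded sets of series, even if inputs are compared only through the $L_q$-distance of their integrals. The main result determines the best Lipschitz constant in the input, up to constant factors, as $\varepsilon\to0$ with $m,p,R,T$ fixed. Its order is $\varepsilon^{-2}$ for $p>1$, is $\varepsilon^{-3}$ for $p=1$ and $m\ge2$, and is $\varepsilon^{-3}/\sqrt{\log\log(1/\varepsilon)}$ for $p=m=1$.

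## 1. Introduction

A model fitted to input-output data is evaluated with estimated coefficients and with imperfectly known inputs. Continuity guarantees that the resulting output error vanishes with these errors. An error budget needs more: the right way to measure each error, and the factor by which it is amplified. For a Chen-Fliess series [6], this factor matters most near the radius of convergence, since that is where one works when the horizon is made as long as possible.

Continuity of Fliess operators was studied by Wang [15] and by Gray and Wang [9]. Radii of convergence were computed by Thitsa and Gray [14]. Dahmen, Gray and Schmeding [5] then established joint continuity in the generating series and the input. Their theorem assumes $T\le R<1/(M(m+1))$, uses norm topologies on both arguments, and states no modulus of continuity. Gray, Palmstrøm and Schmeding [8] extended the theory to interconnection products.

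Dependence on the integral of the input has a separate history. For state space systems, see Liu and Sussmann [11], Friz and Victoir [7, Chapter 3], and Beauchard, Le Borgne and Marbach [1, Section 7]. Lyons and Xu [12, Theorem 4.4] bound differences of iterated integrals by the lengths and the uniform distance of the paths. Recently Medwed [13] proved that the length of a tree-reduced path is the exponential growth rate of its normalized iterated integrals. That result fixes the radius of convergence along each individual input, but does not address sensitivity.

The objective here is a sharp form of the theorem in [5]. Theorems 1 and 2 give the exact parameter range and identify the metric that the operators induce on inputs. They are elementary refinements of the work above. The main contribution is Theorem 3, which gives matching upper and lower bounds for the Lipschitz constant at the radius of convergence, for every $p\in[1,\infty]$ and $m\ge1$. The standard length estimate yields $O(\varepsilon^{-3})$. This turns out to be sharp only for $p=1$ with several inputs. For $p>1$ it is too large by a full power of $\varepsilon$, and for $p=m=1$ by the square root of an iterated logarithm. These rates appear to be new.

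Three familiar devices are used and reproved in the form needed. They are the variation formula for iterated integrals (see Chen [4]), the reading of a monotone path as a random word (see [3]), and the randomization of factorial weights (compare [2, 10]).

Section 2 fixes notation, and Section 3 introduces the metrics. Section 4 contains the continuity theorems, their proofs and two examples. Section 5 concludes.

## 2. Chen-Fliess Series

Let $X=\{x_0,\dots,x_m\}$ with $m\ge1$. Let $X^*$ be the set of words over $X$, and let $|\eta|$ be the length of a word $\eta$. For $u\in L_1^m[0,T]$, put $u_0=1$, $E_\emptyset[u]=1$ and
$$E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau .$$
The *Chen-Fliess series* of $c=\sum_\eta(c,\eta)\eta$ is $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$. Coefficients are taken to be scalar. With maximum norms, vector outputs are handled componentwise and have the same Lipschitz constants.

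The series $z$ with $\|z\|:=\sum_\eta|(z,\eta)|<\infty$ form a Banach algebra under concatenation. Let $V$ be the span of $X$. For a $V$-valued function $a=\sum_ia_ix_i$, the $L_r$-norm of $t\mapsto\|a(t)\|$ is written $\|a\|_r$. For integrable $a$ on $I=[t_-,t_+]$ and bounded measurable $W:I\to V$, define
$$S_I(a)=\sum_{n\ge0}\int_{\Delta_n}a(t_1)\cdots a(t_n)\,dt,\qquad D_I(a,W)=\int_IS_{[t_-,t]}(a)\,[a(t),W(t)]\,S_{[t,t_+]}(a)\,dt. \tag{1}$$
Here $\Delta_n=\{t_-<t_1<\dots<t_n<t_+\}$, and the bracket is the commutator. Put $a_u=\sum_{i=0}^mu_ix_i$ and $\langle c,z\rangle=\sum_\eta(c,\tilde\eta)(z,\eta)$, where $\tilde\eta$ is $\eta$ reversed. Then
$$F_c[u](t)=\langle c,S_{[0,t]}(a_u)\rangle .$$

Both objects in (1) are unchanged by an increasing change of time $(a,W)\mapsto(\dot\tau\,a\circ\tau,\,W\circ\tau)$. They also commute with the isometric *reflections* $x_i\mapsto-x_i$. If $I$ is cut into consecutive intervals $I_1,\dots,I_n$, then
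$$S_I=S_{I_1}\cdots S_{I_n},\qquad D_I=\sum_{j=1}^nS_{I_1}\cdots S_{I_{j-1}}D_{I_j}S_{I_{j+1}}\cdots S_{I_n}. \tag{2}$$
Expanding $a=a'+a''$ in (1), and writing $J_0,\dots,J_n$ for the intervals cut out by $t_1,\dots,t_n$, gives
$$S_I(a)=\sum_{n\ge0}\int_{\Delta_n}S_{J_0}(a')\,a''(t_1)\,S_{J_1}(a')\cdots a''(t_n)\,S_{J_n}(a')\,dt. \tag{3}$$
Finally, set
$$\lambda_I(a)=\int_I\|a\|,\qquad \mu_I(a)=\sum_i\min\Big\{\int_Ia_i^+,\int_Ia_i^-\Big\},\qquad \hat S_I=e^{-\lambda_I}S_I,\qquad \hat D_I=e^{-\lambda_I}D_I .$$

**Lemma 1.**

(a) *$\|\hat S_I(a)\|\le1-2e^{-\lambda_I}\mu_I\le 1$, and $\|\hat D_I(a,W)\|\le2\int_I\|a\|\,\|W\|$.*

(b) *$\|\hat S_I(a)-\hat S_I(a')\|\le2\|a-a'\|_1$. If $\|W\|_\infty\le1$, then*
$$\|\hat D_I(a,W)-\hat D_I(a',W)\|\le(2+4\lambda_I(a))\|a-a'\|_1 .$$

(c) *If all $a_i\ge0$, then $\hat S_I(a)$ is the law of the word read, in time order, from independent Poisson processes that emit $x_i$ with intensity $a_i$.*

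*Proof.* The degree $k$ part of $S_I$ has norm at most $\lambda_I^k/k!$, and the degree one part has norm $\lambda_I-2\mu_I$. This gives (a). The function $t\mapsto\hat S_{[t_-,t]}(a)$ solves $\dot z=z(a-\|a\|)$. Variation of constants and (a) give the first bound in (b), and the second follows from (1). For (c), the probability of the word $x_{i_1}\cdots x_{i_n}$ is $e^{-\lambda_I}\int_{\Delta_n}\prod_ja_{i_j}(t_j)\,dt$. ∎

## 3. Topologies on Series and Inputs

Fix $R,T>0$ and conjugate exponents $p,q\in[1,\infty]$. For $M>0$, put
$$\rho=RT^{-1/p},\qquad L=T+mRT^{1/q}=T(1+m\rho),\qquad \varepsilon=1-ML .$$

### 3.1 Generating series

As in [5], $\ell_{\infty,M}$ is the Banach space with norm
$$\|c\|_{\infty,M}=\sup_\eta\frac{|(c,\eta)|}{M^{|\eta|}|\eta|!}.$$
When $\varepsilon>0$, define
$$\operatorname{dist}(c,c')=\sum_{k\ge0}\frac{L^k}{k!}\max_{|\eta|=k}|(c-c',\eta)|\le\frac{\|c-c'\|_{\infty,M}}{\varepsilon}.$$
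On bounded subsets of $\ell_{\infty,M}$, dominated convergence shows that this metric describes coefficientwise convergence.

The norm dual to $\|\cdot\|_{\infty,M}$ is $\|z\|_*=\sum_\eta M^{|\eta|}|\eta|!\,|(z,\eta)|$. Suppose $M\lambda_I(a)<1$ and $w\in V$. Since $k!=\int_0^\infty s^ke^{-s}ds$,
$$\|S_I(a)w\|_*\le\frac{M\|w\|}{(1-M\lambda_I(a))^2},\qquad \|D_I(a,W)\|_*=\int_0^\infty Ms\,e^{-s}\,\|D_I(Msa,W)\|\,ds. \tag{4}$$

### 3.2 Inputs

Let $B=\{u\in L_p^m[0,T]:\max_{1\le i\le m}\|u_i\|_p\le R\}$. By Hölder's inequality, $\lambda_{[0,T]}(a_u)\le L$ on $B$. For $u,v\in B$, define
$$W_{u,v}(t)=\int_0^t(a_v-a_u)\,d\tau,\qquad d(u,v)=\|W_{u,v}\|_q .$$
The metric $d$ is strictly weaker than the $L_p$-norm. For $p>1$, the integrals of inputs in $B$ are equicontinuous. In that case $d$-convergence is equivalent to uniform convergence of the integrals, and hence to weak convergence of the inputs (weak-$*$ if $p=\infty$).

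## 4. Main Continuity Theorems

The generating series is varied first and the input second. The third theorem combines the two and determines the constant.

**Theorem 1 (series to output continuity).** *The series $F_c[u](t)$ converges for all $c\in\ell_{\infty,M}$, $u\in B$ and $t\in[0,T]$ if and only if $\varepsilon>0$. In that case convergence is absolute and uniform, and*
$$\|F_c[u]-F_{c'}[u]\|_\infty\le\operatorname{dist}(c,c').$$
*If $\varepsilon\le0$, some pair $(c,u)$ does not even define an integrable output.*

*Proof.* Sufficiency and the estimate follow from $\sum_{|\eta|=k}|E_\eta[u](t)|\le L^k/k!$. For necessity, use the maximal series $c^*=\sum_\eta M^{|\eta|}|\eta|!\,\eta$, as in [14]. It satisfies
$$F_{c^*}[u](t)=\sum_{k\ge0}M^k\Big(t+\sum_{i=1}^m\int_0^tu_i\Big)^k .$$
For $u_i\equiv\rho$ this is $\sum_k(MLt/T)^k$. When $ML\ge1$, it diverges at $t=T$ and is not integrable. ∎

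The hypothesis $T\le R<1/(M(m+1))$ of [5] implies $\varepsilon>0$ if $p=1$ or $T\le1$. Otherwise it need not suffice: $m=1$, $p=\infty$, $T=R=4$ and $M=1/10$ give $ML=2$. Theorem 1 therefore also supplies a restriction missing from that statement.

Assume from now on that $\varepsilon>0$. Let $\Psi(u):\ell_{\infty,M}\to L_q[0,T]$ be the linear map $c\mapsto F_c[u]$.

**Theorem 2 (input-output operator continuity).** *For all $u,v\in B$,*
$$\frac Mm\,d(u,v)\le\|\Psi(u)-\Psi(v)\|_{\rm op}\le\frac{4M}{\varepsilon^3}\,d(u,v).$$
*Moreover, $\|F_c[u]-F_c[v]\|_\infty\le4M\varepsilon^{-3}\|c\|_{\infty,M}\|W_{u,v}\|_\infty$.*

The proof rests on the variation formula.

**Lemma 2.** *Let $W=W_{u,v}$ and $a_\theta=(1-\theta)a_u+\theta a_v$. Then*
$$S_{[0,t]}(a_v)-S_{[0,t]}(a_u)=\int_0^1\big(S_{[0,t]}(a_\theta)W(t)-D_{[0,t]}(a_\theta,W)\big)\,d\theta .$$

*Proof.* By (3), $\partial_\theta S_{[0,t]}(a_\theta)=\int_0^tS_{[0,\tau]}\dot W(\tau)S_{[\tau,t]}\,d\tau$. Now integrate the identity
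$$\partial_\tau\big(S_{[0,\tau]}WS_{[\tau,t]}\big)=S_{[0,\tau]}\big(\dot W+[a_\theta,W]\big)S_{[\tau,t]}. \qquad ∎$$

*Proof of Theorem 2.* Let $\|c\|_{\infty,M}\le1$. The ball $B$ is convex, so Lemma 2 and (4) give
$$|F_c[v](t)-F_c[u](t)|\le\frac M{\varepsilon^2}\|W(t)\|+\int_0^1\|D_{[0,t]}(a_\theta,W)\|_*\,d\theta. \tag{5}$$
By (4) and Lemma 1(a), the integrand is at most $4M^2\varepsilon^{-3}\int_0^T\|a_\theta\|\,\|W\|$. Apply Hölder's inequality, with $T^{1/q}\|a_\theta\|_p\le L$ for the first upper bound and $\|a_\theta\|_1\le L$ for the second. Both follow because $\varepsilon+4ML\le4$. For the lower bound, test with $c=Mx_i$, $1\le i\le m$. ∎

Thus $d$ is equivalent to the metric that the operators themselves induce on $B$. Let $\Lambda$ denote the least Lipschitz constant of $\Psi$ on $(B,d)$.

**Theorem 3 (sharp joint continuity).** *Let $\varepsilon>0$. For all $c,c'\in\ell_{\infty,M}$ and $u,v\in B$,*
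$$\|F_c[u]-F_{c'}[v]\|_q\le T^{1/q}\operatorname{dist}(c,c')+\Lambda\,\|c'\|_{\infty,M}\,d(u,v). \tag{6}$$
*There are $C,\varepsilon_0>0$, depending only on $m,p,R,T$, such that $C^{-1}\phi(\varepsilon)\le\Lambda\le C\phi(\varepsilon)$ whenever $\varepsilon\le\varepsilon_0$, where*
$$\phi(\varepsilon)=\begin{cases}\varepsilon^{-2},&1<p\le\infty,\\[3pt] \varepsilon^{-3},&p=1,\ m\ge2,\\[3pt] \varepsilon^{-3}\big/\sqrt{\log\log(1/\varepsilon)},&p=1,\ m=1.\end{cases}$$

Inequality (6) follows from Theorem 1 and the definition of $\Lambda$. The rates are proved in the next three subsections. There $\varepsilon\le1/2$, so $1/(2L)\le M\le1/L$. The constant $C$ may change from line to line, but never depends on $\varepsilon$, the interval or the input. Write $\gamma_j(s)=s^j/j!$ and $\gamma_{-1}=0$.

### 4.1 The case $p>1$

Only inputs that are nearly constant on long intervals can make $S_I$ nearly as large as the ball permits. Two lemmas turn this observation into a bound on $D_I$. The first treats nearly constant inputs.

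**Lemma 3.** *Let $q<\infty$, and let $b\in V$ have positive coefficients with sum one. Suppose each $a(t)$ has nonnegative coefficients with sum one, and $\|a-b\|_2\le C_0$. Then*
$$\|\hat D_I(a,W)\|\le C\|W\|_q,$$
*where $C$ depends only on $b,q,C_0$.*

*Proof.* Assume $\|W\|_q\le1$. The part of $W$ where $\|W(t)\|>1$ has $L_1$-norm at most one and is covered by Lemma 1(a). So assume also that $\|W\|_\infty\le1$. Put $r=a-b$ and $N=|I|=\lambda_I(a)$.

Give polynomials the inner product for which distinct words are orthogonal and
$$\|x_{i_1}\cdots x_{i_k}\|_b^2=(b_{i_1}\cdots b_{i_k})^{-1}.$$
On homogeneous polynomials this norm is multiplicative, and Cauchy-Schwarz gives $\|z\|\le\|z\|_b$. Also $\|b\|_b=1$. The orthogonal complement $V_0$ of $b$ in $V$ consists of the elements with coefficient sum zero, so $r(t)\in V_0$.

Write $W=\alpha b+W'$ with $W'(t)\in V_0$. Then
$$[a,W]=(b-1)f-f(b-1)+g,\qquad f=W'-\alpha r,\qquad g=[r,W'].$$
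Here $f$ takes values in $V_0$ and $g$ in $V_0\otimes V_0$, and $\|f\|_{2q}+\|g\|_2\le C$.

Expand both factors $S$ in $D_I$ by (3), with $a'=b$. This writes $D_I$ as a signed sum, over $1\le l\le n$, of three terms of the form
$$Z=\int_{\Delta_n}e^{s_0b}v_1(t_1)e^{s_1b}\cdots v_n(t_n)e^{s_nb}\,dt .$$
The $s_i$ are the lengths of the intervals $J_i$. For $i\ne l$, $v_i=r$, while $v_l$ is $(b-1)f$, $f(b-1)$ or $g$. Absorb any factor $b-1$ into the adjacent exponential, so that $v_l$ is now $f$ or $g$. Expanding the exponentials gives $Z=\sum_{\mathbf j}Z_{\mathbf j}$, where
$$Z_{\mathbf j}=\int_{\Delta_n}\kappa_{\mathbf j}\;b^{j_0}v_1b^{j_1}\cdots v_nb^{j_n}\,dt .$$
If $v_l=g$, then $\kappa_{\mathbf j}=\prod_i\gamma_{j_i}(s_i)$. If $v_l=f$, the factor $\gamma_j(s)$ belonging to one of the two gaps adjacent to $t_l$ is replaced by $\gamma_{j-1}(s)-\gamma_j(s)$. Let $w_{\mathbf j}$ be $\kappa_{\mathbf j}$ with this minus sign, if present, changed to a plus.

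Distinct $Z_{\mathbf j}$ are orthogonal, since they differ in degree or in the positions of their factors from $V_0$. If $Z_{\mathbf j}$ has degree $k=k(\mathbf j)$, the formula $\int_{\Delta_n}\prod_i\gamma_{j_i}(s_i)\,dt=\gamma_{n+\sum j_i}(N)$ gives
$$\int_{\Delta_n}w_{\mathbf j}\,dt\le\Gamma_k:=\gamma_{k-1}(N)+\gamma_k(N).$$
Apply Cauchy-Schwarz first to the sum over degrees and then to each integral:
$$\|Z\|^2\le\Big(\sum_k\Gamma_k\Big)\sum_{\mathbf j}\frac{\|Z_{\mathbf j}\|_b^2}{\Gamma_{k(\mathbf j)}}\le2e^N\int_{\Delta_n}\sum_{\mathbf j}\frac{\kappa_{\mathbf j}^2}{w_{\mathbf j}}\prod_i\|v_i(t_i)\|_b^2\,dt .$$
The inner sum equals $e^N$ if $v_l=g$. If $v_l=f$, it is at most $e^N\min\{2,1/s\}$, because
$$\sum_j(\gamma_{j-1}(s)+\gamma_j(s))=2e^s,\qquad \sum_j\gamma_j(s)(j/s-1)^2=e^s/s .$$

Integrate in $t_l$ first. Since $\min\{2,1/s\}$ lies in $L_p(0,\infty)$ for $p>1$, Hölder's inequality bounds this integral by $Ce^N$ in every case. The remaining variables contribute at most $C^{n-1}/(n-1)!$. Hence $\|Z\|\le e^NC^n/\sqrt{(n-1)!}$, which is summable over $1\le l\le n<\infty$. ∎

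For $1<p<\infty$, define
$$\varphi(x)=\frac\rho q+\frac{|x|^p}{p\rho^{p-1}},\qquad G(I)=\int_I\Big(1+\sum_{i=1}^m\varphi(u_i)\Big)dt .$$
By Young's inequality, $h(x):=\varphi(x)-|x|$ is nonnegative. It vanishes only at $\pm\rho$, does so to exactly second order, and grows like $|x|^p$.

**Lemma 4.** *If $1<p<\infty$, then for every compact interval $I$ and every $u\in L_p^m(I)$,*
$$\|D_I(a_u,W)\|\le Ce^{G(I)}\|W\|_q,$$
*where $C$ depends only on $m,p,\rho$.*

*Proof.* Write $a=a_u$. First suppose that
$$\|S_I(a)\|\ge e^{G(I)-\delta} \tag{7}$$
for a small constant $\delta\in(0,1]$, to be fixed below. Then $\sum_i\int_Ih(u_i)\le\delta$ and $\|\hat S_I\|\ge e^{-\delta}$. As $|x|^p\le C(1+h(x))$, every subinterval $J$ of length at most 4 has $\|a\|_{L_p(J)}+\lambda_J\le C$. Lemma 1(a) therefore settles the case $|I|\le1$. Together with (2), it also gives
$$\sum_J\mu_J\le C\delta \tag{8}$$
for every nonoverlapping family of such subintervals.

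If $|I|>1$, cut $I$ into cells with lengths in $[1,2]$. For small $\delta$, each $|u_i|$ is at least $\rho/2$ on half or more of every cell. The dominant sign of $u_i$ on a cell thus carries mass at least $\rho/8$. Adjacent cells $J,J'$ with different dominant signs would have $\mu_{J\cup J'}\ge\rho/8$. Fix $\delta$ so small that (8) excludes this. After reflections, all dominant signs are positive, and (8) gives $\sum_i\int_Iu_i^-\le C$.

Let $u_i'=u_i$ where $|u_i-\rho|\le\rho/2$, and let $u_i'=\rho$ elsewhere. Pointwise,
$$|u_i'-\rho|^2\le Ch(u_i),\qquad |u_i-u_i'|+|u_i-u_i'|^p\le C\big(h(u_i)+u_i^-\big).$$
So with $a'=a_{u'}$ and $a''=a-a'$, one has $\|u_i'-\rho\|_2+\|a''\|_1+\|a''\|_p\le C$.

The speed $\|a'(t)\|$ lies in $[1,C]$. Change time to make it one, and apply Lemma 3 with $b=(x_0+\rho\sum_{i\ge1}x_i)/(1+m\rho)$. This gives $\|\hat D_J(a',W)\|\le C\|W\|_q$ for every subinterval $J$.

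Now split $[a,W]=[a',W]+[a'',W]$ in (1). In the first part, expand both factors $S$ by (3). Each term of order $n$ then contains one factor $D_{J_l}(a',W)$, with $n+1$ choices of $l$. Estimating the second part directly,
$$\|D_I(a,W)\|\le\Big(Ce^{\lambda_I(a')}\sum_{n\ge0}(n+1)\frac{\|a''\|_1^n}{n!}+2e^{\lambda_I(a)}\|a''\|_p\Big)\|W\|_q .$$
Since $\lambda_I(a')\le\lambda_I(a)+C$ and $\lambda_I(a)\le G(I)$, the lemma holds under (7).

In general, $e^{-G(J)}\|S_J\|$ is continuous in the endpoints of $J$ and equals one on degenerate intervals. Moving from left to right, start a new interval whenever this quantity falls to $e^{-\delta}$. By uniform continuity, this produces finitely many intervals, say $n$. Each satisfies (7), with equality except possibly for the last. By (2),
$$\|D_I\|\le Cne^{-\delta(n-2)}e^{G(I)}\|W\|_q,$$
and $ne^{-\delta n}$ is bounded. ∎

For $p=\infty$ and $|u_i|\le\rho$, the same estimate holds with $\varphi\equiv\rho$, by Lemma 1(a).

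*Proof of Theorem 3 for $p>1$.* If $u\in B$, then
$$G([0,t])\le t(1+m\rho/q)+mT\rho/p\le L-(T-t).$$
Multiplying $a_u$ by $Ms$ is equivalent to stretching time by the factor $Ms$. This multiplies $G$ by $Ms$ and $\|W\|_q$ by $(Ms)^{1/q}$. Lemma 4 and (4) therefore give
$$\|D_{[0,t]}(a_u,W)\|_*\le C\big(\varepsilon+M(T-t)\big)^{-2-1/q}\|W\|_q .$$
As a function of $t$, the right side has $L_q$-norm at most $C\varepsilon^{-2}\|W\|_q$. By (5), $\Lambda\le C\varepsilon^{-2}$.

Conversely, take $u_i\equiv\rho$, and obtain $v$ by setting $u_1$ to zero on $[T-\tau,T]$. The formula for $F_{c^*}$ shows that
$$\|F_{c^*}[u]-F_{c^*}[v]\|_q\big/d(u,v)\to M\varepsilon^{-2}\qquad\text{as }\tau\to0. \qquad ∎$$

### 4.2 The upper bound for $p=1$

For $m\ge2$, the upper bound is Theorem 2. In this subsection, therefore, $m=1$ and $W=\omega x_1$ with $|\omega|\le1$, so that $[a,W]=a_0\omega[x_0,x_1]$.

An interval on which $a$ uses only one letter is called a *step*, and its *mass* is $\lambda$. On an $x_1$-step, $D$ vanishes. For $x_0$-steps, use the identity
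$$e^{tx_0}[x_0,x_1]e^{sx_0}=\sum_{i,j\ge0}\gamma_i(t)\gamma_j(s)\Big(\frac it-\frac js\Big)x_0^ix_1x_0^j. \tag{9}$$
By Cauchy-Schwarz, its norm is at most $e^{t+s}\sqrt{1/t+1/s}$. Hence a step of mass $\alpha$ with $a_0\ge0$ satisfies
$$\|\hat D\|\le\int_0^\alpha\sqrt{\frac\alpha{t(\alpha-t)}}\,dt=\pi\sqrt\alpha. \tag{10}$$

This is a gain when steps are long. When they are short, some emit no letter in the random word of Lemma 1(c), and an inserted commutator cannot be recognized. The next lemma makes this alternative precise. Series are regarded as functions on $X^*$, and $fP$ is the pointwise product. A *run* is a maximal string of equal letters.

**Lemma 5.** *Let $A$ be sufficiently large. Suppose $a_0,a_1\ge0$ and $\lambda_J(a)\le A$. Put $P=\hat S_J(a)$ and $Q=\hat D_J(a,W)$. There is $f:X^*\to\mathbb R$ such that*
$$|f|\le e^{A^3},\qquad \sum_\eta f(\eta)P(\eta)=0,\qquad \|Q-fP\|\le\frac{CA}{\sqrt{\log A}} .$$

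*Proof.* Put $\theta=A^{-3}$. Starting from the left, end $J_1$ when it contains $x_0$-mass $\theta$. End $J_2$ when it contains $x_1$-mass $\theta$, and continue alternately. This gives $n$ complete intervals and a remainder $J_{n+1}$ on which the target is not reached. Obtain $a'$ by deleting the target letter on each interval. Then $\|a-a'\|_1\le(n+1)\theta$, and $a'$ consists of $n+1$ steps with masses $\alpha_j$ satisfying $\sum\alpha_j\le A$.

*Case 1: $n+1\le4A/\log A$.* By (2), (10) and Lemma 1(b),
$$\|Q\|\le\pi\sqrt{(n+1)A}+(2+4A)(n+1)\theta\le CA/\sqrt{\log A},$$
so $f=0$ works.

*Case 2: $n+1>4A/\log A$.* Let $\mathcal F$ be the set of words with at most $A^2$ letters and at most $n-1$ runs. The successive runs of $\eta\in\mathcal F$ can be placed in successive complete intervals, starting with $J_1$ or $J_2$. Hence
$$P(\eta)\ge e^{-A}\theta^{|\eta|}/|\eta|!\ge e^{-A-5A^2\log A}\qquad(\eta\in\mathcal F). \tag{11}$$

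Let $\xi$ be the Poisson word of $a$. The claim is that, outside an event of probability $C/\sqrt A$, it has at most $A^2-5$ letters and at most $n-5$ runs. By Markov's inequality, the first condition fails with probability at most $2/A$. If $n\ge A^2$, the first condition implies the second.

If $n<A^2$, then $\xi$ agrees with the Poisson word of $a'$ outside an event of probability $(n+1)\theta\le2/A$. The latter word has at most $n+1-Y$ runs, where $Y$ counts the steps that emit no letter. The variable $Y$ is a sum of independent indicators, and convexity gives
$$\mathbb EY=\sum_je^{-\alpha_j}\ge(n+1)e^{-A/(n+1)}\ge\frac{4A^{3/4}}{\log A}\ge\sqrt A .$$
Chebyshev's inequality yields $\Pr(Y<6)\le C/\sqrt A$, which proves the claim.

By (1), $Q$ is a signed mixture, of total weight at most $2A$, of laws obtained by inserting two letters into $\xi$. Such an insertion adds at most four runs. Therefore
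$$\sum_{\eta\notin\mathcal F}|Q(\eta)|\le C\sqrt A .$$
The coefficients of $Q$ sum to zero, since those of a commutator do. Define
$$f=1_{\mathcal F}\,Q/P-\sum_{\eta\in\mathcal F}Q(\eta).$$
Then $\sum fP=0$ and $\|Q-fP\|\le C\sqrt A$. The bound on $|f|$ follows from (11) and $\|Q\|\le2A$. ∎

**Lemma 6.** *Let $N$ be sufficiently large. If $a_0\ge0$ and $\lambda_I(a)\le N$, then*
$$\|\hat D_I(a,W)\|\le CN/\sqrt{\log\log N}.$$

*Proof.* Put $A=(\log N)^{1/4}$, so that $e^{A^3}=N^{o(1)}$. Cut $I$ into $K\le2N/A$ blocks of mass at most $A$. Let $P_j,Q_j,\mu_j$ be the values of $\hat S,\hat D,\mu$ on block $j$. Then
$$\hat D_I=\sum_jP_1\cdots P_{j-1}Q_jP_{j+1}\cdots P_K .$$

Call block $j$ *bad* if $\mu_j>e^{-A^3}$. By Lemma 1(a), a bad block has $\|P_j\|\le1-\beta$, where $\beta=e^{-A-A^3}$. If there are $\nu$ bad blocks, the terms indexed by them have total norm at most
$$2A\nu(1-\beta)^{\nu-1}\le2A/\beta=N^{o(1)}.$$

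On every other block, delete the part of $a_1$ with the minority sign. This moves $a$ by $\mu_j\le e^{-A^3}$ in $L_1$. Apply Lemma 5, after a reflection if necessary, and return to $a$ using Lemma 1(b). The result is a function $f_j$ with
$$|f_j|\le e^{A^3},\qquad \Big|\sum_\eta f_j(\eta)|P_j(\eta)|\Big|\le2,\qquad \|Q_j-f_jP_j\|\le\frac{CA}{\sqrt{\log A}} .$$
Replacing these $Q_j$ by $f_jP_j$ costs at most $CN/\sqrt{\log A}$ in total.

Set $f_j=0$ on bad blocks. Let $\xi_j$ be independent random words with laws $|P_j|$, assigning any missing probability to an extra symbol at which $f_j=0$. Then
$$\Big\|\sum_jP_1\cdots(f_jP_j)\cdots P_K\Big\|\le\mathbb E\Big|\sum_jf_j(\xi_j)\Big|\le2K+\sqrt K\,e^{A^3},$$
where the last step bounds the mean and the standard deviation separately. Adding the three contributions proves the lemma. ∎

*Proof of the upper bound in Theorem 3 for $p=m=1$.* Let $u\in B$, so that $\lambda_{[0,t]}(Msa_u)\le MLs\le s$. In (4), use Lemma 1(a) for $s\le\varepsilon^{-1/2}$ and Lemma 6 with $N=s$ for larger $s$. This gives
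$$\|D_{[0,t]}(a_u,W)\|_*\le C\varepsilon^{-3/2}+\frac C{\sqrt{\log\log(1/\varepsilon)}}\int_0^\infty s^2e^{-\varepsilon s}\,ds .$$
Now apply (5). ∎

### 4.3 The lower bounds for $p=1$

The following lemma allows impulsive inputs and complex perturbations to serve as test cases.

**Lemma 7.** *Let $p=1$. Let $a$ be piecewise constant on $I$, with nonnegative coefficients, $\int a_0=T$, and $\int a_i=R$ for $i\ge1$. Let $W$ take values in the complex span of $x_1,\dots,x_m$, with $\|W\|_\infty\le1$. If*
$$\|\hat D_I(Msa,W)\|\ge\Gamma\qquad\text{for all }s\in[1/\varepsilon,2/\varepsilon],$$
*then $\Lambda\ge M\Gamma/(2e^2\varepsilon^2)$.*

*Proof.* First let $u$ be interior to $B$, and let $W$ be real and smooth, with compact support in $(0,T)$. Apply Lemma 2 at $t=T$ to $u$ and $u+\tau\dot W$, divide by $\tau$, and let $\tau\to0$. Outputs are continuous, so their $L_\infty$-norm controls their value at $T$. This yields
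$$\|D_{[0,T]}(a_u,W)\|_*\le\Lambda .$$

By Fatou's lemma, this bound survives coefficientwise limits. It therefore extends to all $u\in B$ and all real measurable $W$ with $\|W\|_\infty\le1$. A change of time extends it to piecewise constant $a$ with $a_0>0$. Approximating $a_0$ by $(1-\tau)a_0+\tau T/|I|$ extends it to $a_0\ge0$. For complex $W$, the bound is $2\Lambda$.

Finally, $\lambda_I(a)=L$, so (4) gives
$$2\Lambda\ge M\Gamma\int_{1/\varepsilon}^{2/\varepsilon}se^{-\varepsilon s}\,ds\ge M\Gamma e^{-2}\varepsilon^{-2}. \qquad ∎$$

Below, $N=1/\varepsilon$ and $s\in[N,2N]$.

*Proof of the lower bound in Theorem 3 for $p=1$, $m\ge2$.* Let $K=\lceil N\rceil$. Let $a$ consist of $K$ repetitions of an $x_0$-step of mass $T/K$ followed by an $x_1$-step of mass $R/K$. End with one step of mass $R$ for each remaining letter. Put $W=x_2$ on the $x_0$-steps and $W=0$ elsewhere.

After multiplication by $Ms$, the repeated steps have masses $\alpha,\beta\in[1/C,C]$. Sum the coefficients of $\hat D_I$ over all words whose first $x_2$ is immediately followed by $x_1$. The term $-x_2x_0$ of the commutator contributes nothing. The term $x_0x_2$, inserted at time $t$, contributes the probability that the next Poisson letter is $x_1$. This probability is at least $e^{-\alpha}(1-e^{-\beta})$. Hence
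$$\|\hat D_I\|\ge K\alpha e^{-\alpha}(1-e^{-\beta})\ge N/C,$$
and Lemma 7 gives $\Lambda\ge\varepsilon^{-3}/C$. ∎

With a single input, there is no spare letter to mark the insertion. It is detected instead by counting runs between long separators.

*Proof of the lower bound in Theorem 3 for $p=m=1$.* Take $N$ large, and put
$$k=\lceil\log N\rceil,\qquad K=\lfloor N/(\kappa k\log k)\rfloor,$$
with a constant $\kappa$ chosen below. Let $a$ consist of $K$ identical blocks. Each block has $k$ $x_0$-steps of mass $T/(Kk)$, separated by $k-1$ *short* $x_1$-steps of mass $R/(2K(k-1))$. It ends with one *long* $x_1$-step of mass $R/(2K)$.

After multiplication by $Ms$, call these three masses $\alpha$, $\beta$ and $H=(k-1)\beta$. Fix $\kappa$, depending only on $R$ and $T$, so that
$$3\log k\le\alpha,\beta\le C\log k .$$

*One step.* Parametrize each $x_0$-step by its rescaled mass $t\in[0,\alpha]$. On it, set $W=e^{-\mathrm i\nu t}x_1$ with $\nu=\sqrt{\log k}/\alpha<1$. Set $W=0$ elsewhere. Since the phase depends only on $t/\alpha$, the function $W$ does not depend on $s$.

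Write $\hat D$ for one such step as $\sum_{i,j}y_{ij}x_0^ix_1x_0^j$, and note that $\sum|y_{ij}|\le2\alpha$. Put $z=\sqrt{1-\nu^2}+\mathrm i\nu$. By (9),
$$\sum_{i,j}y_{ij}z^i=(z-1)\int_0^\alpha e^{-t(1-\operatorname{Re}z)}\,dt .$$
Here $|z-1|\ge\nu$ and $\alpha(1-\operatorname{Re}z)\le\alpha\nu^2\le1/3$, so the modulus is at least $e^{-1/3}\sqrt{\log k}$. Again by (9), the terms with $i=0$ have total modulus at most $\int_0^\alpha e^{-t}dt\le1$, and so do those with $j=0$. For large $N$, therefore,
$$\zeta:=\sum_{i,j\ge1}y_{ij}z^i\qquad\text{satisfies}\qquad|\zeta|\ge\tfrac12\sqrt{\log k}.$$

*A test function.* Given a word, delete all $x_1$-runs of length at least $H/2$. This breaks the word into pieces. Call a piece *special* if it has $k+1$ runs of $x_0$ and exactly one $x_1$-run of length one. Suppose there is exactly one special piece, and its isolated $x_1$ directly follows an $x_0$-run of length $i$. Then set $\chi=z^i$. In all other cases set $\chi=0$. Thus $|\chi|\le1$.

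Consider the term in (2) belonging to one $x_0$-step. That step supplies $x_0^ix_1x_0^j$ with weight $y_{ij}$, while all other steps emit independent Poisson numbers of letters. Define two events:

- $\mathcal G$: every long step emits at least $H/2$ letters.
- $\mathcal E$: within the chosen block, every other $x_0$-step emits a letter, and every short step emits at least two but fewer than $H/2$ letters.

On $\mathcal G$, the letters $x_0$ in any piece come from a single block. Only the chosen block can provide $k+1$ runs of $x_0$. It produces a special piece exactly when $i,j\ge1$ and $\mathcal E$ occurs. Consequently, on $\mathcal G$,
$$\chi=1_{\mathcal E}\,1_{\{i,j\ge1\}}\,z^i .$$
The Poisson lower tail bound and Chebyshev's inequality give, for large $N$,
$$\Pr(\mathcal G^c)\le Ke^{-H/8}\le\frac1N,\qquad \Pr(\mathcal E^c)\le ke^{-\alpha}+k(1+\beta)e^{-\beta}+\frac{k\beta}{(H/2-\beta)^2}\le\frac14 .$$

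When tested against $\chi$, this term of (2) therefore gives $\Pr(\mathcal G\cap\mathcal E)\,\zeta$, with an error of at most $2\alpha/N$. The probability is at least $1/2$, and $\zeta$ is the same for all $Kk$ steps. Hence
$$\|\hat D_I(Msa,W)\|\ge Kk\Big(\frac{\sqrt{\log k}}4-\frac{2\alpha}N\Big)\ge\frac N{C\sqrt{\log\log N}} .$$
Lemma 7 completes the proof of Theorem 3. ∎

### 4.4 Examples

**Example 1 (weakly convergent estimates).** Let $\varepsilon>0$ and $p>1$. Suppose a bounded sequence $c_j\in\ell_{\infty,M}$ converges coefficientwise to $c$, and $u_j\in B$ converges weakly to $u$ (weak-$*$ if $p=\infty$). Theorems 1 and 2 show that $F_{c_j}[u_j]\to F_c[u]$ uniformly, although neither sequence need converge in norm.

The product of a closed ball in $\ell_{\infty,M}$ with $B$ is compact in these topologies. Any training loss that is a continuous function of the output in $C[0,T]$ therefore attains its minimum there, jointly over coefficients and inputs.

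**Example 2 (the conjugate exponent is needed).** Let $m\ge2$ and $c=x_1x_2$. For small $\tau$, put
$$u_1=v_1=R\tau^{-1/p}1_{[\tau,2\tau]},\qquad v_2=\tfrac12R\tau^{-1/p}\big(1_{[0,\tau]}-1_{[2\tau,3\tau]}\big),$$
and let all other components vanish. Then $u,v\in B$, and the outputs differ by $R^2\tau^{2/q}/2$ on $[2\tau,T]$. On the other hand, $\|W_{u,v}\|_r=O(\tau^{1/q+1/r})$. So no Lipschitz estimate holds with an exponent $r<q$ in the definition of $d$, even if outputs are measured only in $L_1$.

## 5. Conclusions

For series in $\ell_{\infty,M}$ and inputs in an $L_p$-ball, the joint map exists exactly when $M(T+mRT^{1/q})<1$. Throughout that range, it is Lipschitz on bounded sets of series with respect to a coefficientwise metric and the $L_q$-distance of the integrated inputs.

The order of the best Lipschitz constant in the input was determined at the radius of convergence for all $p$ and $m$. For $p>1$, it is already attained by the maximal series. For $p=1$, noncommutativity increases it by a factor of order $1/\varepsilon$ when there are several inputs, and of order $1/(\varepsilon\sqrt{\log\log(1/\varepsilon)})$ when there is one. The leading constants remain open.
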